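# The Price of Tuning Congregational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Congregational Gradient Descent (CGD) and its hasty variant (HCGD) run several gradient descents, keep the fittest and restart the others. CGD restarts after an epoch of length $K$, and HCGD when a gradient estimate falls below a flatness $\gamma$. This paper finds the worst case cost of not knowing these parameters, for fixed congregation size and step sizes. Suppose the tuned algorithm reaches a neighbourhood of the global minimiser within $T$ iterations with constant probability. Without $K$, order $T^{3/2}$ gradient evaluations are necessary and sufficient. Without $\gamma$ the order is $T^2/\tau$, provided the transition time $\tau$ of HCGD lies between constant multiples of $\log T$ and $T$. The lower bounds apply to every randomised first order method. They use smooth noiseless costs in dimension $O(\log T)$ and a specially chosen restart distribution, while the upper bounds allow i.i.d. inputs. It is also shown that optimally tuned CGD can need order $T^2/\tau$ iterations when HCGD needs $T$, and never needs more.

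## I. INTRODUCTION

Random restarts are a standard way of turning gradient descent into a global method. The CGD algorithm of Blackmore, Williamson, Mareels and Sethares [2] adds selection: after every $K$ iterations the member with the best cost estimate continues and the others start afresh. The HCGD algorithm of Blackmore, Williamson and Mareels [1] instead restarts an unselected member when its gradient estimate has norm at most $\gamma$. Tests are suspended for $\tau$ iterations after each restart.

Section VI of [1] raises two questions. The first is how far apart the algorithms can be when both are optimally tuned. Attempts to separate them are reported there as unsuccessful, although Lemmas 5 and 6 of [1] go on to assert unbounded ratios between two approximate formulae for the expected computation. Those lemmas use costs with discontinuous gradients, and do not determine how large a gap is possible. The second question is what happens when the optimal parameter is unknown. It is suggested, without proof, that $\gamma$ may be easier to choose than $K$.

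This paper gives matching bounds for the advantage of HCGD over CGD, and for the price of an unknown parameter. The algorithms are analysed in full, with their discrete steps, online estimates and selection. Their times are measured by quantiles rather than expectations.

If HCGD needs $T$ iterations, then CGD with its best epoch length needs $\Theta(T^2/\tau)$ in the worst case. The advantage can depend entirely on knowing $\gamma$. Given $W$ candidate values, the worst case cost of matching the best of them is of order
$$T\min\{W,\ T/\tau\}\quad\text{for the flatness},\qquad T\min\{W,\ \sqrt T\}\quad\text{for the epoch length}.$$
Up to these thresholds, no method improves on trying the candidates in turn by more than a constant factor, even if it may evaluate the gradient wherever it likes. In this sense $\gamma$ is the harder parameter to choose whenever $\tau=o(\sqrt T)$. All of these statements are under the restrictions given in the abstract.

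The closest earlier result is that of Luby, Sinclair and Zuckerman [8]. For independent runs without selection, a universal schedule matches the best cutoff in expected time $O(T\log T)$, and this is optimal. The results here show that retaining the fittest run turns the logarithmic overhead into a polynomial one. Streeter [10] studies adaptive stopping rules when the distribution of runs is known. György and Kocsis [4] and Li et al. [7] allocate effort among runs, with guarantees that depend on how their costs converge. Restart periods for convex problems can be tuned at polylogarithmic cost [9], and Khaled and Jin [6] study when optimally tuned stochastic gradient descent can be matched.

Two devices in the lower bounds are borrowed. One is a chain of hidden random directions [3], [11]. The other is a hidden path with a clock coordinate [12]. The new ingredient is an arrangement of basins in which the restart rule removes every basin on one side of a chosen one, and selection removes every basin on the other side.

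Sections II and III give the definitions, and Section IV states the results. Sections V and VI deduce the lower bounds from a list of properties of certain cost functions, which are constructed in the appendix.

## II. NOTATION AND THE QUERY MODEL

The Euclidean norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

**Definition 1:** A *problem* consists of an instantaneous cost $\phi(a,x)$ with $a\in\mathbb R^m$, i.i.d. inputs $(x_k)$, a restart distribution $D_a$ and a radius $\lambda>0$. The average cost $J(a)=\mathbb E\,\phi(a,x_0)$ has global minimiser $a^*$, and the *target* is $N_\lambda=\{a:\|a-a^*\|<\lambda\}$. The problem is *regular* if:

1. $\phi(a,x)=J(a)$, so that there is no noise;
2. $J$ is $C^\infty$ and coercive, has finitely many critical points, and satisfies $\|\nabla^2J\|\le\Lambda$;
3. $a^*$ is unique, and $D_a$ has a continuous density whose support is a ball with $a^*$ in its interior.

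Here $\Lambda\ge1$ is an absolute constant, fixed in Lemma 6. Regular problems satisfy Assumptions C1 to C5 of [1]. The remaining assumption of [1] concerns only the step sizes.

**Definition 2:** A *procedure* is a randomised algorithm which chooses points adaptively, and is told $\phi$ and its gradient at each of them. Each such evaluation is a *query*. The procedure *succeeds* if it queries a point of $N_\lambda$.

A procedure knows $D_a$ and $\lambda$, has unlimited memory, and need not recognise its own success.

Hoeffding's inequality [5] will be used in the following form. If $\xi$ is uniform on $\{\pm q^{-1/2}\}^q$, $e$ is a fixed unit vector and $t>0$, then
$$\Pr\{\langle\xi,e\rangle\ge t\}\le \exp(-qt^2/2).\tag{1}$$

## III. THE TWO CONGREGATIONAL ALGORITHMS

Fix a congregation size $N\ge2$ and step sizes $\alpha,\beta\in(0,1)$ and $0<\mu\le1/(10\Lambda)$. A *run* starts from an independent draw $a\sim D_a$, with $\Phi=0$ and $\Gamma=0$. At iteration $k$ it makes the simultaneous updates
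$$a\leftarrow a-\mu\nabla\phi(a,x_k),\qquad \Phi\leftarrow(1-\alpha)\Phi+\alpha\phi(a,x_k),\qquad \Gamma\leftarrow(1-\beta)\Gamma+\beta\nabla\phi(a,x_k).$$
Its *age* is the number of updates it has made. Both algorithms maintain $N$ runs, called members. To restart a member is to replace it with a new run.

**CGD Algorithm.** After every $K$ iterations, select a member with least $\Phi$ and restart all the others. The survivor's $\Phi$ may be kept or reset to zero; the proofs cover both conventions.

**HCGD Algorithm.** An iteration begins with a *test* if at least $\tau$ iterations have passed since any run was started. A test selects a member with least $\Phi$, and restarts every other member for which $\|\Gamma\|\le\gamma$.

Thus every HCGD member is first tested at age exactly $\tau$. The selected member keeps moving however small its gradient is.

The comparison in [1] places a restriction on $\gamma$. Let $J_\gamma$ be the maximum of $J$ on the connected component of $\{\|\nabla J\|\le\gamma\}$ containing $a^*$. The flatness $\gamma$ is called *admissible* if $\{J\le J_\gamma\}\subset N_\lambda$.

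## IV. BOUNDS ON THE PRICE OF TUNING

Fix a failure probability $\eta\in(0,\frac12]$. Constants may depend on $N,\alpha,\beta,\mu,\eta$, and on nothing else.

**Theorem 3:** There exist $c,C>0$ such that the following hold for all integers $T\ge C$ and $\tau\in[C\ln T,\ cT]$. All of the problems below are regular and have dimension at most $C\ln T$.

*R1.* For every nonempty $\mathcal G\subset\{2,\dots,T\}$ there is a finite family of problems, sharing $D_a$ and $\lambda$, with two properties.

- On each problem, HCGD with some admissible $\gamma\in\mathcal G$ succeeds within $T$ iterations with probability at least $1-\eta$.
- Every procedure making at most $cT\min\{|\mathcal G|,T/\tau\}$ queries succeeds with probability at most $\frac14$ on some problem of the family.

*R2.* For every integer $W\ge1$ there are a set $\mathcal K$ of $W$ epoch lengths and a finite family of problems, sharing $D_a$ and $\lambda$, with two properties.

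- On each problem, CGD with some $K\in\mathcal K$ succeeds within $T$ iterations with probability at least $1-\eta$.
- Every procedure making at most $cT\min\{W,\sqrt T\}$ queries succeeds with probability at most $\frac14$ on some problem of the family.

*R3.* There is a problem on which HCGD with some admissible $\gamma$ succeeds within $T$ iterations with probability at least $1-\eta$, while for every $K$ the probability that CGD succeeds within $cT^2/\tau$ iterations is less than $\frac12$.

The unit in which $\gamma$ is measured is unimportant. Replacing $J(a)$ by $\varepsilon^2J(a/\varepsilon)$, and scaling $D_a$, multiplies the iterates, $\gamma$ and $\lambda$ by $\varepsilon$ and preserves regularity. So *R1* covers coarse grids, such as powers of two, as well as fine ones.

Each of the three bounds is sharp.

**Theorem 4:** Let $1\le\tau\le T$, let $\mathcal G$ be any set of flatness values and let $\mathcal K$ be any set of epoch lengths. Say that an algorithm *solves* a problem if it succeeds with probability at least $\frac12$.

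1. One procedure, making $O(T\min\{|\mathcal G|,T/\tau\})$ queries, solves every problem which HCGD solves in $T$ iterations for some $\gamma\in\mathcal G$.
2. One procedure, making $O(T\min\{|\mathcal K|,\sqrt T\})$ queries, solves every problem which CGD solves in $T$ iterations for some $K\in\mathcal K$.
3. If HCGD solves a problem in $T$ iterations, then CGD with $K=T$ solves it in $O(T^2/\tau)$ iterations.

*Proof:* The bounds $O(T|\mathcal G|)$ and $O(T|\mathcal K|)$ come from trying every candidate.

Let $\pi$ be the probability that one uninterrupted run succeeds within $T$ iterations. Each new run has an initial point and future inputs which are independent of the past. An algorithm which starts at most $R$ runs in $T$ iterations therefore succeeds with probability at most $R\pi$. If it solves the problem then $\pi\ge1/(2R)$. In that case $2R$ successive runs of length $T$ succeed with probability at least $1-e^{-1}$.

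For HCGD one can take $R=N\lceil T/\tau\rceil$, which gives 1. Each epoch of CGD with $K=T$ contains a new run of length $T$, which gives 3. For 2, try every $K\le\sqrt T$, and deal with all larger $K$ at once by taking $R=N\lceil\sqrt T\rceil$. ■

## V. ANALYSIS OF THE TUNED ALGORITHMS

The costs used for Theorem 3 have $n$ basins, whose floors lie at heights $h_1<\dots<h_n$. A run first descends to the floor of its basin and then crosses a long, gently sloping corridor. Only corridor $i$ leads on to the global minimiser, and this cannot be seen without crossing it.

The tuned restart rule stops runs in basins $j<i$ before they reach their floors. Basin $i$ then has the lowest floor still available, so selection protects a run in that basin while it crosses. The tuned algorithm needs the time for one corridor, whereas a procedure which does not know $i$ must cross many.

The next lemma makes this precise. From now on $T$ and $\tau$ are as in Theorem 3, with $C$ large and $c$ small. Put
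$$\Delta=T^4,\qquad h_j=-T^8+j\Delta .$$

**Lemma 5:** Let $1\le n_0\le n\le T$. There are an integer $L=\Theta(T)$ with $L\le T$, a distribution $D_a$, a radius $\lambda$, and a random cost $J$ with an associated index $i$, uniform on $\{1,\dots,n_0\}$, as follows. The cost takes finitely many values, each giving a regular problem of dimension $O(\ln T)$.

With probability $1-T^{-3}$ a draw from $D_a$ is *typical*, and it then has a *type* $j$, uniform on $\{1,\dots,n\}$. Statements about runs below concern typical runs of age at most $T^2$, and hold for every value of $J$. A run of type $j$ is *settled* if $\Phi<h_j+\Delta/2$.

- **P1** Averaged over $J$, a procedure making $Q$ queries succeeds with probability at most $2Q/(n_0L)$.
- **P2** The cost along a run is negative and nonincreasing. Of two runs of type $i$ with different ages, the older has the smaller cost.
- **P3** A run of type $j\ne i$ has cost above $h_j-1$ and stays outside $N_\lambda$. A run of type $i$ is outside $N_\lambda$ at ages below $L$, and inside at age $\lfloor T/2\rfloor$.

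In addition, either one of the following two lists of properties can be arranged.

*Hasty version.* Let integers $2\le\gamma_1<\dots<\gamma_{n_0}\le T$ be given, and call a run *flat* if $\|\Gamma\|\le\gamma_i$.

- **H1** At age $\tau$, a run of type $j<i$ is flat and has $\Phi>h_n+\Delta$.
- **H2** A flat run of type $j\ge i$ and age at least $\tau$ is settled.
- **H3** A run of type $j\ne i$ and age at least $6\tau$ is flat.
- **H4** At each age below $L$, a run of type $j<i$ has smaller cost than a run of type $i$ of the same age.
- **H5** The flatness $\gamma_i$ is admissible.

*Epoch version.* Let $n\le\sqrt T$ and $\rho=\lceil8/\eta\rceil+1$. For some constant integer $d\ge1$, put $K_j=\lceil\sqrt T\rceil+d(n-j)$. Then at age $K_i$:

- **E1** A run of type $j\ge i$ is settled.
- **E2** A run of type $i-t$, where $t\ge1$, has $\Phi>h_i+(\min\{\rho^t,n\}+1)\Delta$.

The proof is in the appendix. At age $k$, a run with iterates $a_0,a_1,\dots$ has
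$$\Phi=\alpha\sum_{l=1}^k(1-\alpha)^{l-1}J(a_{k-l}).\tag{2}$$
By *P2*, therefore, $\Phi$ exceeds the current cost and decreases with age. Of two runs of type $i$, the older has the strictly smaller $\Phi$. Since the selected member is retained, the selected value of $\Phi$ never increases from one selection to the next.

If CGD resets the survivor's estimate, the sum in (2) stops at $l=K$. The same comparisons then hold at the ends of epochs.

The initial points may be drawn in advance as an i.i.d. sequence. The first $NT^2$ are all typical with probability at least $1-N/T$. The proofs below condition on this event, and leave room for its failure.

*Proof:* **of R1.** Set
$$n_0=\min\{|\mathcal G|,\lfloor c_1T/\tau\rfloor\},\qquad n=\lceil4Nn_0/\eta\rceil,\qquad M=\lceil n\ln(4/\eta)\rceil .\tag{3}$$
Choose $c_1$ so that $6\tau M\le T/3$, and take $c\le c_1/4$. Apply the hasty version of Lemma 5 to $n_0$ elements of $\mathcal G$. By *P1*, a procedure making at most $n_0L/8$ queries succeeds with probability at most $\frac14$ on some problem. This is the second property.

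Now run HCGD with $\gamma=\gamma_i$, which is admissible by *H5*. With probability at least $1-\eta/2$, the first $N$ draws have types greater than $i$, and one of the first $M$ draws has type $i$. It will be shown that HCGD then succeeds.

*Members of type below $i$ are restarted at their first test.* The first member ever restarted has type greater than $i$, and is settled by *H2*. From that test onwards the selected value of $\Phi$ is below $h_n+\Delta$. A member of type below $i$ can only be started at or after that test. By *H1*, at age $\tau$ it is flat and is not selected.

*A member of type $i$ is started by iteration $T/3$.* Until one appears, *H3* and $N\ge2$ ensure a restart at least once in every $6\tau$ iterations. Each restart uses a new draw, and $6\tau M\le T/3$.

*The greatest age of a member of type $i$ then increases at every iteration.* Suppose an oldest such member is restarted. It is flat, hence settled, so the selected member has $\Phi<h_i+\Delta/2$. The selected type is not greater than $i$, by *P3*. It is not less than $i$, by *H1* and the first step. So the selected member has type $i$. Its estimate is no larger than that of the restarted member, so it is equally old.

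Hence a member of type $i$ is queried at age $\lfloor T/2\rfloor$ before iteration $T$. It is in the target by *P3*. ■

*Proof:* **of R2.** Let $n_0=\min\{W,\lfloor c_1\sqrt T\rfloor\}$, and define $n$ and $M$ as in (3). Choose $c_1$ so that $n\le\sqrt T$ and $MK_1\le T/3$. Use the epoch version of Lemma 5, and let $\mathcal K$ be any set of $W$ epoch lengths containing $K_1,\dots,K_{n_0}$. Again *P1* gives the second property.

Run CGD with $K=K_i$. For $1\le t<i$, let $I_t$ be the set of types between $i$ and $\min\{i+\rho^t,n\}$. It has at least $\min\{\rho^t,n/2\}$ elements. The probability that, for some $t$, type $i-t$ is drawn before every type in $I_t$ is at most
$$\sum_{t=1}^{i-1}\Big(\rho^{-t}+\frac2n\Big)\le\frac\eta8+\frac\eta4 .$$
The probability that type $i$ is missing from the first $M$ draws is at most $\eta/4$. Suppose neither event occurs.

When a run of type $i-t$ completes its first epoch, a run with type in $I_t$ has completed one too. By *E1* the selected value of $\Phi$ is below $h_i+(\min\{\rho^t,n\}+\frac12)\Delta$. By *E2* the run of type $i-t$ is discarded. Thus no type below $i$ is ever selected.

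In the first epoch containing a run of type $i$, such a run is selected, by *E1* and *P3*. In later epochs it beats every higher type, and every younger run of its own type. It was started by iteration $T/3$, so it reaches the target in time. ■

Property *P1* also limits the value of advice. A procedure given $B$ arbitrary bits of information about $J$ succeeds with probability at most $2^{B+1}Q/(n_0L)$, by a union bound over the possible messages. Each bit at most halves the lower bound.

## VI. COMPARISON OF THE OPTIMALLY TUNED ALGORITHMS

Result *R1* does not itself separate the two algorithms, because the best epoch length may depend on the cost. Property *H4* shows that this freedom does not help: no choice of $K$ makes type $i$ look better than a lower type before it has crossed its corridor.

*Proof:* **of R3.** Take the family constructed for *R1* with $\mathcal G=\{2,\dots,T\}$, so that $n_0=\lfloor c_1T/\tau\rfloor\ge4$. Fix a cost with $i=n_0$. The statement about HCGD has been proved. Consider the first $n_0L\le T^2$ iterations of CGD.

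If $K>L$, at most $N(n_0+1)$ runs are started. The probability that one has type $i$ is at most $2Nn_0/n\le\frac14$. By *P3* no other type can succeed.

Suppose $K\le L$. With probability $1-1/n_0\ge\frac34$, the first draw of type at most $i$ has type less than $i$. By *H4* and (2), its estimate at age $K$ is smaller than that of any run of type $i$ at age $K$. The selected value of $\Phi$ never increases. So every run of type $i$ is discarded after one epoch, before it has queried the target.

In both cases CGD succeeds with probability at most $\frac14+N/T<\frac12$. Finally, $n_0L$ has order $T^2/\tau$. ■

## VII. CONCLUSIONS

For fixed congregation size and step sizes, the largest advantage of HCGD over optimally tuned CGD is a factor of order $T/\tau$. The worst case price of not knowing the flatness is the same factor. The price of not knowing the epoch length is of order $\sqrt T$, against $\log T$ when there is no selection.

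The examples use a restart distribution concentrated near finitely many points, and a dimension which grows logarithmically. Their flatness is admissible, but the flat region has components containing no critical point. They therefore lie outside the small $\gamma$ regime of Theorem 4 of [1], in a range which Section III of [1] suggests may contain the optimal value. The sharp orders in a fixed dimension, for uniform restarts, or for expected times have not been determined here.

## APPENDIX

### I. CONSTRUCTION OF THE COST FUNCTIONS

The costs are first built with Lipschitz gradients and analysed from $n$ exact starting points. A small perturbation then gives regular problems.

Let $q=\lceil12\ln T\rceil$ and $S=T^3$, and write $a=(y,z,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$. Let $G\ge2$ be an absolute constant chosen below, and put
$$L=\lfloor\mu T/(6G)\rfloor,\qquad \ell=(L+1)G,\qquad\lambda=S/20 .$$
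The *hidden data* are the index $i$ and vectors $\zeta$ and $\xi_{j,k}$, for $1\le j\le n$ and $1\le k\le L$. They are independent, and the vectors are uniform on $\{\pm q^{-1/2}\}^q$. Put $\xi_{j,0}=0$. Every other ingredient is independent of the hidden data.

*Basins.* Let $y_j=3jT^5$. Choose a smooth partition of unity $(\omega_j)_{j=1}^n$ on $\mathbb R$ which passes from $\omega_j$ to $\omega_{j+1}$ within the middle third of $[y_j,y_{j+1}]$, using a rescaled copy of one fixed smooth step. In basin $j$ write $u=y-y_j$.

A *profile* is a function $p$ with $p(0)=0$ whose derivative is 1-Lipschitz and satisfies
$$p'(u)=u\ \ (u\le1),\qquad p'(u)=1\ \ (1\le u\le\ell),\qquad 1\le p'(u)\le S\ \ (u\ge\ell).$$
Profiles $p_1,\dots,p_n$ will be specified later.

*Corridors.* Choose a smooth partition of unity $\chi_0,\dots,\chi_L$ on $\mathbb R$, with $\chi_0=1$ on $[\ell,\infty)$ and $\chi_L=1$ on $(-\infty,G]$. It passes from $\chi_{k-1}$ to $\chi_k$, again by a rescaled smooth step, within the middle third of $[\ell-kG,\ \ell-(k-1)G]$. Set
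$$c_j(u)=8\sum_k\chi_k(u)\xi_{j,k}.$$
Fix $G$ so large that $\|c_j'\|,\|c_j''\|\le\frac1{100}$.

Let $\psi(v)\in[0,1]$ be a fixed smooth nonincreasing function of $\|v\|^2$, equal to 1 for $\|v\|\le1$ and to 0 for $\|v\|\ge2$. Define
$$V_j(u,z)=32+\tfrac12\|z\|^2-\psi(z-c_j(u))\,\langle c_j(u),z\rangle .$$
This is a convex combination of $32+\frac12\|z\|^2$ and $32-\frac12\|c_j\|^2+\frac12\|z-c_j\|^2$. Hence $V_j\ge0$, and $V_j(0,z)=0$ only at $z=8\xi_{j,L}$.

*The well.* Let $s=\langle w,\zeta\rangle$ and $r=(y-y_i,\ z-8\xi_{i,L},\ w-s\zeta)$. Let $b$ vanish on $(-\infty,-1]$, with $b'(s)=\min\{2s+2,S\}$ for $s\ge-1$. Put
$$U(a)=b(s)\,\psi\!\left(\frac{8r}{\sqrt{1+s^2}}\right).$$
This vanishes outside the closed set $Z=\{\|r\|\le\frac14\sqrt{1+s^2}\}$. The cost is
$$J(a)=\sum_{j=1}^n\omega_j(y)\big[h_j+p_j(y-y_j)+V_j(y-y_j,z)\big]+\tfrac12\|w\|^2-U(a).\tag{4}$$

**Lemma 6:** The gradient of $J$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. The cost is coercive, its gradient is bounded away from zero outside a compact set, and its unique global minimiser is $a^*=(y_i,8\xi_{i,L},S\zeta)$.

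*Proof:* The function $V_j-\frac12\|z\|^2$ and its first two derivatives are bounded by absolute constants. Where $\omega_j$ varies, its $k$th derivative is $O(T^{-5k})$. There the difference of adjacent brackets in (4) is $O(T^{10})$, with gradient $O(T^5)$. For $k\le2$, the $k$th derivative of $b$ is $O((1+|s|)^{2-k})$, and that of the cutoff in $U$ is $O((1+|s|)^{-k})$. All of these constants are absolute, so the product rule gives $\Lambda$.

Since $0\le U\le S(1+\|w\|)$, the cost is coercive. Since $\|\nabla U\|=O(S)$, its gradient is large when $z$ or $w$ is large. If $z,w$ are bounded and $|y|$ is large, then $U=0$ and $|\partial J/\partial y|\ge1$.

The function $f(s)=\frac12s^2-b(s)$ has the unique minimum $f(S)=-S^2/4-S$, and is nonnegative for $s\ge2S$. If $U=0$ or $s\ge2S$, then $J\ge h_1$. Otherwise $|y-y_i|\le S$, and
$$J\ge h_i+p_i(u)+V_i(u,z)+\tfrac12\|w-s\zeta\|^2+f(s).\tag{5}$$
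The right side is least only at $a^*$, where equality holds and $J(a^*)<h_1-T^6/5$. ■

A run started at $(y_j+u,0,0)$, with $\ell<u\le T^4$, keeps $z=w=0$ and obeys
$$u\leftarrow u-\mu p_j'(u)\tag{6}$$
until $u\le\ell$. During this time its cost is $h_j+32+p_j(u)$. The map (6) is an increasing bijection of $\mathbb R$, so orbits can be extended backwards.

**Lemma 7:** Such a run spends between $L$ and $T/4$ iterations in the corridor $1<u\le\ell$. There $w=0$, $\|\nabla J\|\le1.2$ and $0\le J-h_j\le\ell+33$. If $j\ne i$, these three statements remain true afterwards. If $j=i$, then after $O(\ln T)$ further iterations the run is, and remains, within distance 1 of $a^*$.

*Proof:* Put $e=z-c_j(u)$. In the corridor, while $w=0$ and $\|e\|\le1$, the term $U$ vanishes nearby and
$$\nabla J=\big(1-\langle c_j'(u),z\rangle,\ e,\ 0\big).$$
The first component lies in $[0.9,1.1]$. The step which enters the corridor has length at most $2\mu$, because $p_j'(u)\le1+u-\ell$ for $u\ge\ell$. So at each of these steps the new value of $\|e\|$ is at most $(1-\mu)\|e\|+2\mu/100$. By induction $\|e\|\le0.02$. The statements about the corridor follow, since $LG\le\ell-1$ and $\ell\le\mu T/5$.

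Once $u\le1$, a run with $j\ne i$ multiplies $(u,e)$ by $1-\mu$ at each step. For $j=i$, the cost on the region $|u|\le1$, $\|e\|\le1$ is
$$h_i+\tfrac12\|r\|^2+\tfrac12s^2-U .$$
Its gradient with respect to $r$ is $r$ times a number in $[1,\Lambda]$. So each step multiplies $r$ by a number in $[0,1-\mu]$, and the run stays in this region.

For $s\ge0$ one has $0\le\partial U/\partial s=O(1+s)$. After $O(1)$ steps, therefore, $\|r\|\le\frac18$ and $0\le s=O(1)$. From then on the cutoff equals 1, and
$$s\leftarrow s+\mu\min\{s+2,\ S-s\}.$$
This recursion brings $s$ within $\frac12$ of $S$ in $O(\ln T)$ steps, and keeps it there. ■

**Lemma 8:** A procedure making $Q$ queries to (4) queries a point of $Z$ with probability at most $2Q/(n_0L)$.

*Proof:* The procedure is run against a simulated oracle. This keeps a counter $\nu_j$ for each basin, initially zero. The vectors $\xi_{j,k}$ with $k\le\nu_j$ are called *disclosed*.

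A query *belongs* to basin $j$ if $y\in\operatorname{supp}\omega_j$ and $y-y_j\le\ell$. It belongs to at most one basin. If it belongs to none, then $J+U$ near the query does not depend on the hidden data, and the oracle answers with $J+U$.

If the query belongs to basin $j$, the oracle first increases $\nu_j$ by one, unless it already equals $L$. Near $u$, the curve $c_j$ involves at most two consecutive vectors. There are two cases.

1. They are now all disclosed. The oracle answers with $J+U$.
2. Otherwise none of them was disclosed when the query was chosen. The oracle answers with $J+U$, omitting the term of $V_j$ containing $\psi$.

The simulated answers depend only on disclosed vectors. They are therefore independent of $i$ and $\zeta$. Given the history, the undisclosed vectors remain independent and uniform.

Call a query *lucky* if case 2 applies and $\|z-c_j(u)\|\le2$. The real and simulated interactions have the same queries up to and including the first one which is lucky or lies in $Z$. It suffices to bound the probability of such a query in the simulation.

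In case 2, one of the vectors involved has coefficient at least 4 in $c_j(u)$. Condition on the history and on the other vector, if there is one. Luck requires the first vector to lie within $\frac12$ of a fixed point, and hence within $30^\circ$ of a fixed direction. By (1) this has probability at most $\exp(-3q/8)$.

A query in $Z$ with $|s|\ge1$ has $\|w-s\zeta\|\le|s|$, so $|\langle w,\zeta\rangle|\ge\|w\|/\sqrt2>0$. By (1) this has probability at most $2\exp(-q/4)$.

A query in $Z$ with $|s|<1$ has $\|r\|<1$. It is then lucky unless $\nu_i=L$. At most $Q/L$ counters ever reach $L$, and they are independent of $i$. So $\nu_i$ reaches $L$ with probability at most $Q/(n_0L)$.

The total is at most $3QT^{-3}+Q/(n_0L)$, and $n_0L\le T^2$. ■

*Proof:* **of Lemma 5.**

*Hasty version.* Put $v_j=\gamma_j+\frac12$ for $j\le n_0$, and $v_j=T+\frac12$ otherwise. As $u$ increases from $\ell$, let the slope $p_j'$ pass through the following stages:

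1. it rises from 1 to $2T$;
2. it stays at $2T$ over a length $4\mu\tau T$ (the *lower shelf*);
3. it rises to $S$;
4. it falls to $v_j$;
5. it stays at $v_j$ (the *upper shelf*).

On the three ramps $|p_j''|=1$. Each step within a ramp multiplies the slope by $1\pm\mu$, so a ramp is crossed in $O(\ln T)\le\tau/4$ steps. Take $C$ large enough that also $(1-\alpha)^\tau,(1-\beta)^\tau\le T^{-9}$.

Let $\bar u$ be the point of stage 4 with slope $2T$. The profiles agree on $(-\infty,\bar u]$. Start type $j$ at the point whose orbit under (6) reaches $\bar u$ at age $2\tau$; this point has $u\le T^4$. The run is on the upper shelf at all ages up to $\tau$. It later spends at least $\tau$ steps on the lower shelf, and has entered the corridor by age $5\tau$.

Integrating the slopes gives
$$p_j\le T^3\ \text{ on the lower shelf},\qquad p_j(\bar u)\ge T^6/2,\qquad 0\le p_j(u_{\rm start})-p_j(\bar u)\le T^3.\tag{7}$$

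At age $\tau$, a run of type $j<i$ has $\|\Gamma\|\le v_j<\gamma_i$. By (7), its $\Phi$ exceeds $h_j+T^6/2>h_n+\Delta$. This is *H1*.

Let $j\ge i$. Until the run leaves the lower shelf, its gradients all point in the same direction and have norm at least $\gamma_i+\frac12$. So $\|\Gamma\|>\gamma_i$ from age $\tau$ up to and including its first age below that shelf. At that age (2) and (7) give $\Phi\le h_j+T^3+33$. The run is settled from then on, which is *H2*.

If $j\ne i$, Lemma 7 gives $\|\Gamma\|\le1.2+ST^{-9}<2$ from age $6\tau$ onwards. This is *H3*.

For *H4*, compare the heights $J-h_j$ of two runs of equal age below $L$. By (7) they differ by at most $T^3$ up to age $2\tau$. They then coincide until the corridor, where both lie in $[0,\ell+33]$. The difference is always less than $\Delta$.

For *H5*, note that within distance $\lambda+1$ of $a^*$ the cutoff in $U$ equals 1, and
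$$J=J(a^*)+p_i(u)+V_i(u,z)+\tfrac12\|w-S\zeta\|^2 .$$
On the boundary of the set $\{-2T\le u\le\ell+2T,\ \|z\|\le2T,\ \|w-S\zeta\|\le2T\}$ the gradient has norm at least $2T$. The flat component containing $a^*$ lies inside this set, so $J_{\gamma_i}\le J(a^*)+O(T^2)$. By the proof of Lemma 6, (5) holds throughout the corresponding sublevel set. It confines that set to within $O(T^2)$ of $a^*$, whereas $\lambda=T^3/20$.

*Epoch version.* Let $\theta=\alpha/4$, and give every basin the convex profile with $p'(u)=\min\{1+\theta(u-\ell),S\}$ for $u\ge\ell$. On this half line put
$$F(u)=p(u)-p(\ell)+\frac1{2\theta}.$$
Then $F\ge(p')^2/(2\theta)$, with equality where $p'<S$. Let $F(u_0)=\Delta/8$, and let $u_l$ be the $l$th preimage of $u_0$ under (6).

Convexity gives $F(u_{l-1})\ge F(u_l)-\mu p'(u_l)^2\ge(1-\alpha/2)F(u_l)$. Where $p'<S$, each of these steps multiplies $p'$ by $1-\theta\mu$, and elsewhere $F\ge T^6$. Hence
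$$\min\{(1-\theta\mu)^{-2l}\Delta/8,\ T^6\}\le F(u_l)\le(1-\alpha/2)^{-l}\Delta/8.\tag{8}$$
Choose $d$ so that $(1-\theta\mu)^{-2dt}\ge8(\rho^t+t+1)$ for all $t\ge1$. Start type $j$ at $u_{K_j}$, which is at most $T^4$.

Since $\alpha\sum_{l\ge1}(1-\alpha)^{l-1}(1-\alpha/2)^{-l}=2$, equations (2) and (8) show that at age $K_j$
$$\Phi\le h_j+\Delta/4+O(T)+(1-\alpha)^{K_j}T^8<h_j+\Delta/2 .$$
This gives *E1*, because $K_j\le K_i$ when $j\ge i$. At age $K_i$, a run of type $i-t$ is at $u_{dt}$, so
$$\Phi>J>h_i-t\Delta+F(u_{dt}).$$
The lower bound in (8), with $T^6\ge(2n+1)\Delta$, gives *E2*.

*Common properties.* In both versions the initial costs are below $-T^8/2$. Since $\mu\Lambda<1$, the gradient step is injective, so none of these runs ever lands on a critical point. The cost therefore decreases strictly at each step, which gives *P2*. Lemma 7 gives *P3*, as the corridor is reached by age $5\tau$ in one version and $O(\sqrt T)$ in the other.

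*Perturbation.* Mollify the profiles and $b$ at a very small scale, which preserves the bounds used for $\Lambda$. Then add a very small linear function to $J$. There are only finitely many values of the hidden data, so by Sard's theorem one linear function makes all critical points of all these costs nondegenerate. By Lemma 6 the critical points are then finite in number and the costs remain coercive. Each cost is a nondegenerate quadratic near $a^*$, so its global minimiser remains unique and moves arbitrarily little.

Let $D_a$ give mass $(1-T^{-3})/n$, with a continuous density, to a very small ball around each starting point. These are the typical draws. Spread the remaining mass continuously over one large ball whose interior contains these balls and all the possible minimisers.

The assertions about runs follow from finitely many strict inequalities on the first $T^2$ iterates. By continuity they survive if the perturbations and the balls are small enough. The proof of *H5* also has room for these perturbations. Neither the perturbations nor $D_a$ depend on the hidden data, and $U$ still vanishes outside $Z$, so the proof of Lemma 8 is unchanged. Since $N_\lambda\subset Z$, this gives *P1*. ■
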